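# LTL$_f$ Synthesis Under Unreliable Input with Optimal Fault Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many wrong input readings an agent can tolerate while pursuing an LTL$_f$ goal. Hagemeier, De Giacomo, and Vardi showed that it is 2EXPTIME-complete to decide whether a backup specification can also be guaranteed under arbitrarily many wrong readings. We show that the same time bound suffices to determine exactly which numbers of wrong readings can be tolerated. We allow any number of backups, each with its own unreliable variables and one budget, which limits, for example, the total number of faulty steps or the length of a burst. For an instance of size $n$, we list all minimal unrealizable budget vectors in time $2^{2^{O(n)}}$, and we prove a matching lower bound on the length of this list. The algorithm extends to LTL over infinite traces, provided each backup either limits the total number of faults or is a safety property. In contrast, if LTL$_f$ backups count the faults of two sensors separately, the list remains computable but can have nonelementary size.

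## 1 Introduction

An autonomous agent acts on what its sensors report, but it is judged by what really happens. Reactive synthesis (Pnueli and Rosner 1989) and its finite-trace version for LTL$_f$ (De Giacomo and Vardi 2015) normally identify the two. A strategy synthesized in this way may lose its guarantee after one wrong reading.

Hagemeier, De Giacomo, and Vardi (2025) address this with two specifications. A *main* specification must hold on the observed trace. A *backup* specification must hold on every trace obtained from it by changing the unreliable inputs. Their main theorem states that this problem is 2EXPTIME-complete. They name quantitative relaxations and other specification formalisms as directions for further work.

Their backup must survive a sensor that is wrong at every step. A negative answer therefore does not distinguish an agent defeated by one fault from an agent that can handle any prescribed number of faults. We give each backup a *fault budget* and ask for all realizable combinations of budgets. With several backups, this describes graceful degradation: a strong guarantee under few faults, weaker guarantees under more, and the exact trade-offs between them.

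Adding fault counters to the known automata construction does not solve this problem in the same time. Testing budgets one by one gives no indication of when to stop. Moreover, the critical budgets can be doubly exponential, so the usual bound for the subset construction becomes triply exponential.

This paper makes the following contributions:

- We compute all minimal unrealizable budget vectors in time $2^{2^{O(n)}}$, for any number of LTL$_f$ backups with one fault counter each (Theorem 11). The theorem of Hagemeier et al. concerns the special case of one backup and the single budget $\infty$.
- We obtain the same bound for LTL over infinite traces, when each backup either counts total faults or is a safety property (Theorem 12).
- We show that the bound is optimal: two backups can already give $2^{2^{\Omega(n)}}$ such vectors (Theorem 13).
- We show that having one counter per backup is essential. Counting two sensors separately produces critical budgets that are towers of exponentials (Theorem 14).

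The upper bound builds on the limitedness game of Bojańczyk (2015). Section 8 explains what is borrowed. The longer proofs are in Appendix A.

## 2 Preliminaries

LTL$_f$ formulas use Boolean connectives, strong next $\bigcirc$, and until $\mathsf U$, with the usual abbreviations $\Diamond$ and $\Box$. They are interpreted on nonempty finite traces, with positions numbered from $0$. LTL has the same syntax and is interpreted on infinite traces. The size $|\varphi|$ is the number of distinct subformulas. We write $t'\sim_{-\mathcal V}t$ if $t$ and $t'$ have the same length and agree outside the variables $\mathcal V$.

**Synthesis.** Variables are divided into inputs $\mathcal X$ and outputs $\mathcal Y$. In round $j$, the agent chooses $Y_j=\sigma(X_0,\dots,X_{j-1})\subseteq\mathcal Y$, and then the environment chooses $X_j\subseteq\mathcal X$. The resulting word $(X_0\cup Y_0)(X_1\cup Y_1)\cdots$ is a *play* of the strategy $\sigma$.

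**Automata and games.** We use four standard facts.

- **(F1)** The models of an LTL$_f$ formula $\varphi$ are recognized by an NFA with $2^{O(|\varphi|)}$ states, constructible in exponential time. The same holds for LTL and nondeterministic Büchi automata (De Giacomo and Vardi 2013; Vardi and Wolper 1994).
- **(F2)** A Büchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities. It is constructible in time polynomial in this bound and the alphabet size (Piterman 2007).
- **(F3)** Parity games with $v$ vertices and $c$ priorities are determined. The winner and a positional winning strategy can be computed in time $v^{O(c)}$ (Zielonka 1998).
- **(F4)** Suppose the vertices of a finite game carry $c$ colours, and the winner of a play depends only on the set of colours seen infinitely often. Then the winner of the game has a winning strategy with at most $(c+1)!$ memory states (Gurevich and Harrington 1982; Dziembowski, Jurdziński, and Walukiewicz 1997).

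## 3 LTL$_f$ Synthesis under Fault Budgets

An *instance* consists of a main specification $\varphi_0$ and backups $(\varphi_i,\mathcal V_i,\rho_i)$ for $1\le i\le m$. Each $\varphi_i$ is an LTL$_f$ formula, $\mathcal V_i\subseteq\mathcal X$ is a set of unreliable inputs, and $\rho_i$ is a propositional *recovery condition*. The size of the instance is

$$n=|\mathcal X|+|\mathcal Y|+|\varphi_0|+\sum_{i=1}^m\bigl(|\varphi_i|+|\mathcal V_i|+|\rho_i|\bigr).$$

Let $t$ be the observed trace and $t'$ a possible true trace. Position $j$ is *faulty* if $t'(j)\ne t(j)$. A counter starts at $0$ and increases by one at each faulty position. It returns to $0$ at each non-faulty position satisfying $\rho$, and is otherwise unchanged. Let $\mathrm{cost}_\rho(t,t')$ be the supremum of its values.

For $\rho=\bot$, the cost is the total number of faulty steps. For $\rho=\top$, it is the length of the longest burst of faults. If $\rho$ is a recalibration action, it is the largest number of faults between successful recalibrations.

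**Definition 1 (Synthesis under fault budgets).** A strategy *realizes* $\mathbf k\in(\mathbb N\cup\{\infty\})^m$ if each of its plays has a nonempty finite prefix $t$ such that

1. $t\models\varphi_0$, and
2. for every $1\le i\le m$, every $t'\sim_{-\mathcal V_i}t$ with $\mathrm{cost}_{\rho_i}(t,t')\le k_i$ satisfies $\varphi_i$.

A *breaking vector* is a componentwise minimal unrealizable vector.

Lowering a budget preserves realizability, and the componentwise order is well founded. Hence a vector is unrealizable exactly when it lies above a breaking vector. The breaking vectors thus answer all realizability questions about the instance. For $m=1$ and $k_1=\infty$, Definition 1 is the problem of Hagemeier et al.

**Example 2 (Gripper).** A camera reports, through the unreliable input $\mathit{left}$, on which side a moving part lies. The robot then chooses a side, through $\mathit{aim}$, and may $\mathit{grab}$. Let $\rho_1=\bot$ and

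$$\varphi_0=\varphi_1=\Diamond\bigl(\bigcirc\mathit{grab}\wedge(\mathit{left}\leftrightarrow\bigcirc\mathit{aim})\bigr).$$

Following the camera for $k+1$ attempts realizes budget $k$. Unlimited faults can spoil every attempt, so the breaking budget is $\infty$. If $\varphi_0$ also limits the robot to three grabs, the breaking budget is $3$. Without budgets, both instances are simply unrealizable.

## 4 Technique 1: Tracking Cheapest Runs

We first solve the problem for a given budget vector. The aim is a running time that, for a fixed instance, is polynomial in the budgets.

**Definition 3 (Fault automata and budget games).** A *fault automaton* over $\Sigma$ is a nondeterministic Büchi automaton whose transitions $(p,a,\gamma,q)$ carry one of the actions

$$\mathsf{inc}(c)=c+1,\qquad \mathsf{res}(c)=0,\qquad \mathsf{nop}(c)=c.$$

A run starts with counter value $0$, and its *cost* is the supremum of its counter values. The automaton is *transient* if every accepting run of finite cost has finitely many increments.

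Given fault automata $A_0,\dots,A_m$ and a vector $\mathbf k$, put $k_0=\infty$. Let $\mathrm{Bad}(\mathbf k)$ be the set of words on which some $A_i$ has an accepting run of cost at most $k_i$. In the *budget game*, the environment wins exactly the plays in $\mathrm{Bad}(\mathbf k)$.

To translate an instance, add an output $\mathit{stop}$, and set $\mathcal V_0=\varnothing$ and $\rho_0=\bot$. Build $A_i$ from an NFA for $\neg\varphi_i$, keeping its states and initial states:

- For each NFA transition $(p,a',q)$ and each letter $a\sim_{-\mathcal V_i}a'$ without $\mathit{stop}$, include $(p,a,\gamma,q)$. Here $\gamma=\mathsf{inc}$ if $a\neq a'$, $\gamma=\mathsf{res}$ if $a=a'$ and $a\models\rho_i$, and $\gamma=\mathsf{nop}$ otherwise.
- On letters containing $\mathit{stop}$, each final NFA state moves to a new sink, which loops on all letters. These transitions carry $\mathsf{nop}$. Only the sink is accepting.
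- Finally, add to $A_0$ a constant-size component, with only $\mathsf{nop}$ actions, accepting the words in which $\mathit{stop}$ holds at position $0$ or never holds.

**Lemma 4.** *Each $A_i$ is transient and has $2^{O(|\varphi_i|)}$ states. A vector is realizable iff the agent wins its budget game. Erasing $\mathit{stop}$ from a winning strategy gives a realizing strategy.*

*Proof.* The size bound is (F1), and accepting runs eventually use only $\mathsf{nop}$. Suppose $\mathit{stop}$ first occurs in $w$ immediately after a nonempty prefix $t$. Then $A_i$ has an accepting run of cost $c$ on $w$ iff some $t'\sim_{-\mathcal V_i}t$ of cost $c$ violates $\varphi_i$. So a word avoids $\mathrm{Bad}(\mathbf k)$ iff its first $\mathit{stop}$ immediately follows a prefix satisfying Definition 1. A winning strategy therefore realizes $\mathbf k$. Conversely, a realizing strategy can raise $\mathit{stop}$ just after the first such prefix. ∎

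The following constructions work for arbitrary transient automata. We *normalize* each infinite budget, including $k_0$, by changing all actions of its automaton to $\mathsf{nop}$ and changing the budget to $0$. This preserves $\mathrm{Bad}(\mathbf k)$ and transience, so we may assume all budgets are finite.

Let $A_i$ have $N_i$ states. Let $Q$ be the disjoint union of the state sets, and let $N=|Q|$. Write $k(q)$ for the budget of the automaton containing $q$.

An *edge* is a triple $(p,\gamma,q)$. It is *enabled* by $a$ if $(p,a,\gamma,q)$ is a transition. A *thread* of a sequence $H_0H_1\cdots$ of edge sets is an infinite sequence of edges $(q_j,\gamma_j,q_{j+1})\in H_j$ with $q_0$ initial. Cost and acceptance are defined as for runs.

A Büchi automaton with $N$ states can guess an accepting thread. By (F2), the sequences having one are recognized by a deterministic parity automaton $P_{\rm acc}$ with $O(N)$ priorities, of size and construction time $2^{N^{O(1)}}$.

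**Definition 5 (Tracker).** On a word $w$, the *tracker* computes maps $d_j:Q\to\mathbb N\cup\{\infty\}$. Initially, $d_0(q)=0$ for initial states and $d_0(q)=\infty$ otherwise. An edge $(p,\gamma,q)$ is *live* at step $j$ if it is enabled by $w_j$, $d_j(p)$ is finite, and $\gamma(d_j(p))\le k(q)$. Set

$$d_{j+1}(q)=\min\{\gamma(d_j(p)):(p,\gamma,q)\text{ is live at step }j\},$$

where $\min\varnothing=\infty$. A live edge attaining this minimum is *tight*. Let $T_j$ be the set of tight edges at step $j$.

Both $d_{j+1}$ and $T_j$ depend only on $d_j$ and $w_j$. The tracker treats the automata independently and has at most $\prod_i(k_i+2)^{N_i}$ states.

**Lemma 6.** *(a) Every thread of $T_0T_1\cdots$ in $A_i$ has cost at most $k_i$. (b) We have $w\in\mathrm{Bad}(\mathbf k)$ iff $T_0T_1\cdots$ has an accepting thread.*

*Proof.* See Appendix A.1. The key point is that an accepting run within budget eventually uses only tight edges. ∎

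**Theorem 7.** *Budget games of transient automata are determined. Let $K$ be the largest finite budget, or $0$ if there is none. The winner and a finite-state winning strategy can be computed in time $(K+2)^{N^{O(1)}}|\Sigma|^{O(N)}$.*

*Proof.* Feed the tight edges produced by the tracker to $P_{\rm acc}$. By Lemma 6(b), this gives a deterministic parity automaton for $\mathrm{Bad}(\mathbf k)$. It has at most $(K+2)^N2^{N^{O(1)}}$ states and $O(N)$ priorities. Split each transition into the two players' moves and apply (F3). ∎

## 5 Technique 2: Certificate Games

We now bound the budgets that need to be tested. We remove some budgets from the game and require the environment to supply the corresponding edge sets itself.

Call a thread *divergent* if it has infinitely many increments and finitely many resets. A Büchi automaton with $3N$ states can guess such a thread. By (F2), the sequences having one are recognized by a deterministic parity automaton $P_{\rm div}$ with $2^{N^{O(1)}}$ states and $O(N)$ priorities.

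**Definition 8 (Certificate game).** Fix $J\subseteq\{1,\dots,m\}$ and finite budgets $k_i$ for $i\notin J$. In each round, the agent chooses its output. The environment then chooses its input and any set of edges of the automata $A_i$, $i\in J$, enabled by the resulting letter. Let $H_j$ consist of the edges chosen in round $j$ and the tight edges of the remaining automata. The environment wins if $H_0H_1\cdots$ has an accepting thread and no divergent thread.

**Lemma 9.** *There is a computable $G=2^{N^{O(1)}}$, depending only on $N$, with the following property. Suppose the environment wins the budget game for a normalized vector $\mathbf k$, and let $J\subseteq\{1,\dots,m\}$. Then it still wins when all $k_i$ with $i\in J$ are replaced by any*

$$C\ \ge\ G\prod_{i\in\{0,\dots,m\}\setminus J}(k_i+2)^{N_i}.$$

*Proof.* See Appendix A.2. The environment wins the certificate game with bounded memory, and pumping bounds the cost of its threads. ∎

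The bound on $C$ is polynomial in the budgets left unchanged. We can therefore apply the lemma repeatedly without adding an exponential each time.

**Theorem 10.** *Every finite entry of a breaking vector is at most a computable bound $B=2^{2^{O(n)}}$.*

*Proof.* Let $\mathbf k$ be a breaking vector. Renumber the backups so that its finite entries are $k_1\le\dots\le k_r$. Normalize the other budgets. Together they contribute a factor of at most $2^N$ in Lemma 9. For $1\le j\le r$, put

$$C_j=2^N G\prod_{1\le i<j}(k_i+2)^{N_i}.$$

The environment wins for $\mathbf k$ by determinacy. By Lemma 9 with $J=\{j,\dots,r\}$, replacing $k_j,\dots,k_r$ by $C_j$ leaves the vector unrealizable. If $k_j>C_j$, this contradicts minimality. Hence $k_j\le C_j$.

Let $S_j=\log_2(2C_j)$. Since $C_j\ge2$, we have $\log_2(k_j+2)\le S_j$. For $j<r$, it follows that

$$S_{j+1}=S_j+N_j\log_2(k_j+2)\le(1+N_j)S_j.$$

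By Lemma 4, $N\le\prod_{i=0}^m(1+N_i)\le2^{O(n)}$. Also $S_1=N^{O(1)}$. Thus every $S_j$ is at most $S_1\prod_i(1+N_i)=2^{O(n)}$. ∎

This yields the main result.

**Theorem 11.** *For LTL$_f$ instances of size $n$:*

1. *The list of all breaking vectors can be computed in time $2^{2^{O(n)}}$.*
2. *For a realizable vector whose finite entries are at most $K$, a realizing finite-state strategy can be computed in time $(K+2)^{2^{O(n)}}$. For every maximal realizable vector, time $2^{2^{O(n)}}$ suffices.*
3. *It is 2EXPTIME-complete to decide whether a given vector, written in binary, is realizable. The same holds for deciding whether all finite vectors are realizable.*

*Proof.* Test every vector in $(\{0,\dots,B\}\cup\{\infty\})^m$ using Lemma 4 and Theorem 7. This takes time $(B+2)^m(B+2)^{2^{O(n)}}=2^{2^{O(n)}}$. All breaking vectors lie in this grid, so they are exactly its minimal unrealizable elements. This proves (1).

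The first claim in (2) follows from Lemma 4 and Theorem 7. Suppose $\mathbf k$ is maximal realizable and $k_i$ is finite. Increasing $k_i$ by one gives a vector above some breaking vector. That breaking vector must have $i$-th entry $k_i+1$, so $k_i<B$.

The upper bounds in (3) follow from (1), since all finite vectors are realizable iff every breaking vector has an infinite entry. With the single backup formula $\top$, both problems become ordinary LTL$_f$ synthesis, which is 2EXPTIME-hard (De Giacomo and Vardi 2015). ∎

## 6 Infinite Traces

For LTL, we impose conditions 1 and 2 of Definition 1 on the entire play. A formula is a *safety property* if every violating trace has a finite prefix all of whose infinite extensions violate it.

**Theorem 12.** *Theorem 11 also holds for LTL instances in which every backup has $\rho_i=\bot$ or has a safety property as $\varphi_i$. The main specification may be any LTL formula.*

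*Proof.* The upper bounds use the logic only through Lemma 4, so it suffices to supply suitable automata. Start from a Büchi automaton for $\neg\varphi_i$, keep its accepting states, and assign actions as in Section 4. No $\mathit{stop}$ output is needed. If $\rho_i=\bot$, there are no resets, so the automaton is transient.

For a safety backup, use two copies of this automaton. Runs start in the first copy and may move permanently to the second on any transition. The second copy has no increment transitions and contains all accepting states. The result is transient and detects exactly the violations with finitely many faults.

These violations suffice. Given any violating $t'$, keep a prefix witnessing the violation and continue with the observed trace $t$. The new trace still violates $\varphi_i$, has finitely many faults, and has no greater cost.

Hardness follows from the 2EXPTIME-hardness of LTL synthesis (Rosner 1992). ∎

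## 7 Lower Bounds

We return to finite traces. The bounds in Theorems 10 and 11(1) are optimal up to the constant in the top exponent.

**Theorem 13.** *Let $\ell\ge1$ and $L=2^{2^\ell}$. There are instances of size $O(\ell)$, with one input variable and recovery conditions $\bot$, having*

1. *one backup, with breaking budget $L$;*
2. *two backups, whose breaking vectors are the $L$ pairs with $k_1+k_2=L-1$.*

*Proof.* See Appendix A.4. Two faults suffice to audit a binary counter with $2^\ell$ digits. ∎

So far, each backup has used one counter for all its unreliable variables. A natural alternative allows *each* variable of $\mathcal V_i$ to be wrong at most $k_i$ times. Under this *separate counting*, the cost in Definition 1 is

$$\max_{u\in\mathcal V_i}\bigl|\{j:t(j)\text{ and }t'(j)\text{ differ on }u\}\bigr|,$$

with $\max\varnothing=0$. For two sensors, this is within a factor of two of the total number of faulty steps. Nevertheless, the exact problem changes greatly.

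**Theorem 14.** *Under separate counting, the breaking vectors of an LTL$_f$ instance are computable. However, for every $m\ge2$ there is an instance of size $O(m^2)$, with two inputs and $m$ backups, in which an entry of a breaking vector is a tower of $m$ twos. Hence no algorithm lists the breaking vectors in binary in elementary time.*

*Proof.* See Appendix A.5. Two counters with budget $W-1$ can compare corresponding digits of two $W$-digit numbers. Each backup then adds one exponential. ∎

## 8 Related Work

The closest work is Hagemeier, De Giacomo, and Vardi (2025), whose model we extend. Our translation in Section 4 refines their projection of an NFA for the negated backup, which comes from synthesis under partial observability (De Giacomo and Vardi 2016). Alon et al. (2026) develop an on-the-fly approach to the latter problem. Weinhuber et al. (2026) and Cao et al. (2026) optimize which LTL$_f$ objectives are satisfied. Their choices range over a finite set, whereas fault budgets are unbounded.

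Neider, Weinert, and Zimmermann (2018) maximize the number of disturbances tolerated in a game whose state the controller observes. In our setting, the agent does not see which readings were wrong. Almagor and Kupferman (2014) study noisy inputs for lattice-valued specifications. Tentrup, Weinert, and Zimmermann (2016) approximate optimal response-time bounds for Prompt-LTL.

Our techniques come from the theory of automata with counters. The use of cheapest runs, the game in which a player announces transition sets, and its pumping argument appear in Bojańczyk (2015), who builds on Colcombet and Löding (2008). General decidability results for boundedness questions on trees and games are given by Colcombet and Löding (2010) and Colcombet and Göller (2016). We add the exact analysis of several budgets: Lemma 9 keeps the dependence on fixed budgets polynomial, which gives the whole trade-off in doubly exponential time. Lemma 6 makes this analysis apply to transient Büchi automata as well. The induction in Theorem 10 is in the style of Rackoff (1978), and the lower bounds use nested counters in the style of Stockmeyer (1974).

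## 9 Conclusion

With one fault counter per backup, computing every realizable combination of budgets has the same doubly exponential complexity as deciding synthesis under unlimited faults. With two separately counted sensors, the output can be nonelementary. We have not treated infinite traces with both counter resets and non-safety backups, since the resulting automata need not be transient. An implementation and an empirical study also remain future work.

## A Proofs

### A.1 Tracking Cheapest Runs

*Proof of Lemma 6.* Along a thread of tight edges, induction shows that the counter after $j$ steps equals $d_j(q_j)$. This value is at most $k(q_j)$, which proves (a). Every such thread is a run on $w$, so (a) also gives the right-to-left direction of (b).

For the other direction, take an accepting run of $A_i$ on $w$, with edges $(q_j,\gamma_j,q_{j+1})$ and counter values $c_j\le k_i$. We claim that $d_j(q_j)\le c_j$ and that every edge of the run is live. The inequality holds for $j=0$. If it holds for $j$, monotonicity of the actions gives

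$$\gamma_j(d_j(q_j))\le\gamma_j(c_j)=c_{j+1}\le k_i.$$

So the edge is live and $d_{j+1}(q_{j+1})\le c_{j+1}$.

By transience, the run eventually uses only $\mathsf{res}$ and $\mathsf{nop}$. From then on,

$$d_{j+1}(q_{j+1})\le\gamma_j(d_j(q_j))\le d_j(q_j).$$

The natural numbers $d_j(q_j)$ are therefore constant from some index $s$ on. For $j\ge s$, both inequalities are equalities, so the run's edges are tight.

It remains to replace the first $s$ edges. Every state with finite $d_j$, for $j>0$, has an incoming edge in $T_{j-1}$ whose source has finite $d_{j-1}$. Follow such edges backwards from $q_s$. This ends at a state with finite $d_0$, which is initial. This path, followed by the rest of the run, is an accepting thread. ∎

### A.2 Certificate Games

*Proof of Lemma 9.* We proceed in four steps.

**The environment wins the certificate game.** It follows its winning strategy for $\mathbf k$ and announces the tight edges of the automata indexed by $J$. Lemma 6(b) provides an accepting thread. By Lemma 6(a), every thread has finite cost, so none is divergent.

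**It wins with bounded memory.** Build a finite arena that stores the tracker for the automata outside $J$ and the states of $P_{\rm acc}$ and $P_{\rm div}$. Its intermediate vertices also store the agent's latest output. Colour each vertex by its pair of priorities. There are $c=O(N^2)$ colours, and the winner depends only on the colours seen infinitely often. By (F4), the environment has a winning strategy $\tau$ with at most $(c+1)!$ memory states.

A *configuration* consists of the arena vertex and the memory state at the start of a round. The number of configurations is at most

$$M=|P_{\rm acc}|\,|P_{\rm div}|\,(c+1)!\prod_{i\notin J}(k_i+2)^{N_i}.$$

Under $\tau$, the configuration and the agent's output determine the input, the edge set $H_j$, and the next configuration.

**Every thread in a play of $\tau$ has cost at most $MN$.** Otherwise, some thread has $MN+1$ increments with no reset between them. Two of them, in rounds $j<j'$, start from the same configuration and the same automaton state.

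Let the agent play as before until round $j$, and then repeat its outputs from rounds $j,\dots,j'-1$ forever. The corresponding edge sets repeat, so this segment of the thread can be repeated too. The segment contains an increment and no reset. We obtain a divergent thread in a play of $\tau$, a contradiction.

**The environment wins the new budget game.** Choose $G=2^{N^{O(1)}}$ to bound $N|P_{\rm acc}||P_{\rm div}|(c+1)!$, so that $C\ge MN$. Every play of $\tau$ has an accepting thread, which is an accepting run of some $A_i$. If $i\in J$, its cost is at most $C$. If $i\notin J$, it consists of tight edges and has cost at most $k_i$. Thus the inputs chosen by $\tau$ win the new budget game. ∎

### A.3 Marks and Nested Counters

Both lower bounds use the following constructions.

**Marks.** For an input $u$, introduce an output $e_u$ and put

$$f_u=\bigcirc\top\wedge\neg(u\leftrightarrow\bigcirc e_u).$$

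The agent can ensure $\Box\neg f_u$ by copying each reading of $u$ to $e_u$ in the next round. Suppose $t\models\Box\neg f_u$, and let $t'$ differ from $t$ only on inputs. Then $f_u$ holds in $t'$ exactly at the non-final positions where $u$ was changed. We call these positions *$u$-marks*. Any set of non-final positions can be marked, at one fault per mark.

**Blocks.** Fix $\ell\ge1$ and $h\ge2$. Use output variables $0_j,1_j,\#_j$ for $1\le j\le h$. The symbols $0_j$ and $1_j$ are *$j$-digits*, and $D_j=0_j\vee1_j$.

A *$1$-block* consists of $\ell$ digits of level $1$ followed by $\#_1$. A *$(j+1)$-block* is a word

$$c_1E_1\cdots c_rE_r\,\#_{j+1},$$

where the $c_s$ are $(j+1)$-digits and the $E_s$ are $j$-blocks. We require that all $j$-digits of $E_1$ are $0_j$, and that $E_r$ is the only $E_s$ whose $j$-digits are all $1_j$.

The *width* of a $j$-block is its number of $j$-digits. Its *value* is the binary number they spell, most significant digit first. For $j<h$, an $h$-block is *$j$-correct* if, within each $(j+1)$-block, consecutive $j$-blocks have consecutive values.

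Put $W_1=\ell$ and $W_{j+1}=2^{W_j}$. Induction on the level gives two facts.

- **(B1)** If an $h$-block is $i$-correct for all $i<j$, then its $j$-blocks have width $W_j$.
- **(B2)** Every sequence of $W_h$ digits of level $h$ is the digit sequence of an $h$-block that is $j$-correct for all $j<h$.

A formula $\beta_h$ of size $O(\ell+h^2)$ states that the outputs spell an $h$-block. It is the conjunction of the following conditions.

1. Exactly one block symbol holds at each position. The first is an $h$-digit, and $\#_h$ holds exactly at the last position.
2. Each $2$-digit is followed by $\ell$ digits of level $1$ and then $\#_1$. For $2\le j<h$, each $(j+1)$-digit is followed by a $j$-digit. For $j<h$, each $\#_j$ is followed by a $(j+1)$-digit or by $\#_{j+1}$.
3. The formula $\neg1_{h-1}\,\mathsf U\,\#_{h-1}$ holds initially. For $j\le h-2$, the formula $\neg1_j\,\mathsf U\,\#_j$ holds at every $(j+2)$-digit.
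4. For $j<h$, every $(j+1)$-digit satisfies
$$(\neg0_j\,\mathsf U\,\#_j)\leftrightarrow\bigl(\neg\#_j\,\mathsf U\,(\#_j\wedge\bigcirc\#_{j+1})\bigr).$$

Conditions 1 and 2 give the nesting. Conditions 3 and 4 give the requirements on first and last subblocks.

Finally, define

$$\mathit{new}_j=\neg\bigl(1_j\leftrightarrow\bigcirc(\neg0_j\,\mathsf U\,\#_j)\bigr).$$

Incrementing a binary number flips a digit exactly when all later digits are $1$. So at a $j$-digit of a block that is not all ones, $\mathit{new}_j$ gives the corresponding digit of the successor value.

### A.4 The Doubly Exponential Lower Bound

*Proof of Theorem 13.* Take $h=3$ and one unreliable input $u$, and write $f=f_u$. Let $\varphi_0$ be the conjunction of $\beta_3$, $\Box\neg f$, and

$$\Box\Bigl(\bigl(D_1\wedge(\neg\#_1\,\mathsf U\,(\#_1\wedge\bigcirc D_2))\bigr)\rightarrow(\mathit{new}_1\leftrightarrow\bigcirc^{\ell+2}1_1)\Bigr).$$

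Corresponding digits of consecutive $1$-blocks within a $2$-block are $\ell+2$ positions apart, so this formula enforces $1$-correctness. Consequently, each $2$-block has width $2^\ell$, and each $2$-digit is followed by a $1$-block spelling its index.

Let $\mathit{err}$ be the conjunction of

$$\neg f\,\mathsf U\,\bigl(f\wedge\bigcirc(\neg f\,\mathsf U\,(f\wedge\neg\bigcirc\Diamond f))\bigr),$$

$$\Box(f\rightarrow D_2)\ \wedge\ \bigwedge_{s=1}^{\ell}\bigl(\Box(f\rightarrow\bigcirc^s0_1)\vee\Box(f\rightarrow\bigcirc^s1_1)\bigr),$$

$$\Diamond\Bigl(f\wedge\bigl(\neg\#_2\,\mathsf U\,(\#_2\wedge\bigcirc(\neg\#_2\,\mathsf U\,f))\bigr)\wedge\neg\bigl(\mathit{new}_2\leftrightarrow\bigcirc\Diamond(f\wedge1_2)\bigr)\Bigr).$$

The first line says that there are exactly two marks. The second places them on $2$-digits with the same index. The third says that they lie in consecutive $2$-blocks and witness an incorrect increment. These formulas have $O(\ell)$ distinct subformulas.

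Let $t\models\varphi_0$. If $t$ is $2$-correct, no change of the input makes $\mathit{err}$ true, and $t$ has exactly $W_3=L$ digits of level $3$. Otherwise, two faults suffice to make $\mathit{err}$ true.

For (1), use the backup $\neg\mathit{err}\wedge\Diamond(D_3\wedge\neg f)$. Copying the input and writing a correct block realizes every $k<L$. For $k\ge L$, a trace satisfying Definition 1 would have to be $2$-correct. Marking all its $L$ digits of level $3$ then violates the backup.

For (2), use the backups

$$\neg\mathit{err}\wedge\Diamond(0_3\wedge\neg f)\qquad\text{and}\qquad\neg\mathit{err}\wedge\Diamond(1_3\wedge\neg f).$$

If $k_1+k_2\le L-2$, then by (B2) the agent can write a correct block with more than $k_1$ digits $0_3$ and more than $k_2$ digits $1_3$. This realizes $(k_1,k_2)$.

If $k_1+k_2\ge L-1\ge3$, one budget is at least $2$, so the block must be $2$-correct. It then has only $L$ digits of level $3$, while the backups require at least $k_1+k_2+2>L$. ∎

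### A.5 Separate Counting

*Proof of Theorem 14.* We prove the lower bound first.

**Lower bound.** Take $\ell=2$ and $h=m$, so that $W_m$ is a tower of $m$ twos. Every backup has unreliable inputs $\{u,v\}$. Put

$$\varphi_0=\beta_m\wedge\Box\neg f_u\wedge\Box\neg f_v,\qquad \varphi_m=\Diamond(D_m\wedge\neg f_u).$$

Fix $1\le j<m$. For $z\in\{u,v\}$, let $Z_z=\neg\#_j\wedge(D_j\rightarrow f_z)$. Abbreviate $\theta\wedge\bigcirc\pi$ by $\theta;\pi$, and $\theta\,\mathsf U\,\pi$ by $\theta^*;\pi$, both associating to the right. Define

$$\pi_j(\alpha,\alpha')=D_{j+1};\ Z_u^*;\ (D_j\wedge\alpha);\ Z_v^*;\ \#_j;\ D_{j+1};\ Z_v^*;\ \alpha';\ Z_u^*;\ \#_j,$$

$$\varphi_j=\neg\Diamond\bigl(\pi_j(\mathit{new}_j,0_j)\vee\pi_j(\neg\mathit{new}_j,1_j)\bigr).$$

Each backup has constant size, so the instance has size $O(m^2)$.

Suppose $t\models\varphi_0$ and all its $j$-blocks have width $W=W_j$. We claim that backup $j$ holds with budget $W-1$ iff $t$ is $j$-correct.

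A violation of $\varphi_j$ selects consecutive $j$-blocks $E,E'$ in the same $(j+1)$-block. It also selects digit indices $p,p'\in\{0,\dots,W-1\}$ such that digit $p$ of the successor of $E$ differs from digit $p'$ of $E'$. It requires $u$-marks on the $j$-digits before $p$ in $E$ and after $p'$ in $E'$. It requires $v$-marks on those after $p$ in $E$ and before $p'$ in $E'$. The numbers of required marks are therefore

$$W-1+(p-p')\quad\text{for }u,\qquad W-1-(p-p')\quad\text{for }v.$$

Both are at most $W-1$ exactly when $p=p'$. Thus a violation within budget witnesses an incorrect increment. Conversely, an incorrect increment has a wrong digit at some index $p$. Placing exactly these marks with $p'=p$ violates $\varphi_j$ within budget. This proves the claim.

Now consider the vector

$$(W_1-1,\dots,W_{m-1}-1,k).$$

By the claim, (B1), and induction on $j$, a trace satisfying $\varphi_0$ meets the first $m-1$ backups iff it is correct at every level below $m$. Such a trace has $W_m$ digits of level $m$, so it meets the last backup iff $k<W_m$. By (B2), the agent can produce such a trace. Hence the vector is realizable iff $k<W_m$.

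For $k=W_m$, the vector lies above a breaking vector. The last entry of that breaking vector must be $W_m$, since otherwise it would lie below a realizable vector.

**Computability.** A finite budget $k_i$ can be built into the automaton for backup $i$. Store one counter for each variable of $\mathcal V_i$ in the state, and discard transitions that exceed $k_i$. The resulting automaton has at most $N_i(k_i+1)^n$ states and needs only $\mathsf{nop}$ actions. Thus Theorem 7 decides each individual vector and gives determinacy. It remains to bound the breaking vectors.

Let the finite entries of a breaking vector be $k_1\le\dots\le k_r$, and fix $j\le r$. Put $K=k_{j-1}$ if $j>1$, and $K=0$ otherwise. Build the budgets $k_1,\dots,k_{j-1}$ into their automata, and normalize the infinite budgets. For backups $j,\dots,r$, use the automata of Section 4 with $\rho_i=\bot$. In total there are $N'\le N(K+1)^n$ states.

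Separate cost at most $k_i$ implies at most $nk_i$ faulty steps. The environment therefore wins this budget game with budgets $nk_j,\dots,nk_r$, the other budgets being $0$. By Lemma 9, it also wins with budgets $j,\dots,r$ all equal to a computable $C=2^{(N')^{O(1)}}$.

At most $C$ faulty steps implies separate cost at most $C$. So replacing $k_j,\dots,k_r$ by $C$ leaves the original vector unrealizable, and minimality gives $k_j\le C$. Induction on $j$ yields a computable bound on all finite entries. Testing the resulting finite grid lists the breaking vectors. ∎
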